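# Persistence Images of Chaotic Orbits: A Central Limit Theorem and the Recovery of Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistence images are often used to identify a dynamical system from the unordered point cloud traced by one orbit. Existing limit theorems for persistent homology do not cover such data, since each point is a function of the one before. We develop the limit theory for area-preserving Anosov maps of the torus, at the scale of the typical spacing between points. To leading order, the mean image is that of independent uniform points, whatever the map. The fluctuations are Gaussian, jointly in all homological degrees and with no percolation restriction, and their covariance is an explicit sum over the derivatives of the iterates of the map. We determine exactly which maps share a covariance. We then show that the Kolmogorov–Sinai entropy can be estimated consistently from one persistence image of one orbit, even when the resolution grows arbitrarily slowly. As an application, we prove that persistence images identify the parameter in two families of linked twist maps.

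**Keywords:** topological data analysis, persistence images, Anosov maps, central limit theorem, Lyapunov exponents

## 1 Introduction

Persistent homology summarizes a point cloud by a *persistence diagram* (PD), which lists the scales at which homological features are born and die. Adams et al. (2017) smooth and discretize a PD to obtain a vector, the *persistence image* (PI). They hypothesize that this vector reflects the parameters of a dynamical system that generated the cloud, and they test the hypothesis on orbits of a linked twist map. That experiment has become a standard benchmark (Carrière et al., 2020).

Some of the benchmark orbits have large voids, which persistent homology is designed to detect. A typical orbit of a mixing area-preserving map has none. It fills the torus uniformly, and once the time order is discarded it resembles pure noise. This is the demanding case of the hypothesis, and it raises the following question.

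**Problem Statement:** Given the PI of a long orbit of a chaotic area-preserving map,

(i) what is its distribution,

(ii) which properties of the map does that distribution determine, and

(iii) can they be recovered from a single image?

We answer all three parts for Anosov maps $T$ of the two-dimensional torus. For (i), the pixels of an orbit of length $N$ have Gaussian fluctuations on the scale $\sqrt N$ (Theorem 1). A linear combination $h$ of pixels has limiting variance
$$\Sigma_T(h)=\sum_{k\in\mathbb Z}\int c_h\big(DT^k(x)\big)\,dx,$$
where $c_h$ is defined from a Poisson process and does not depend on $T$. To leading order, the mean does not depend on $T$ either (Theorem 2). For (ii), $\Sigma_T$ determines, and is determined by, a measure that we call the *stretch spectrum* of $T$ (Theorem 3). For (iii), a quadratic function of the pixels of one image converges in probability to the reciprocal of the entropy. Maps with different stretch spectra can be told apart with probability tending to one (Theorem 4).

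The mechanism is that $T^k$ maps a long orbit almost onto itself. Near a typical location $x$ the cloud looks Poisson, but the same configuration appears again near $T^kx$, deformed by $DT^k(x)$. A PI adds up the contributions of all these copies. Its variance therefore measures how quickly the dynamics deforms a configuration beyond recognition.

We review related work in §2 and fix notation in §3. The limiting covariance is constructed in §4, and the limit theorems are proved in §5. In §6 we solve the inverse problem and treat linked twist maps. Appendix A derives the standard estimates on Anosov maps that we use.

## 2 Related Work

For Poisson and independent samples, central limit theorems for Betti numbers and persistent Betti numbers are due to Yogeshwaran et al. (2017), Hiraoka et al. (2018), and Krebs and Polonik (2019). Tada (2026) gives an algebraic method that also covers Gibbs processes. Divol and Polonik (2019) prove laws of large numbers for linear representations such as PIs. The general theory of Błaszczyszyn et al. (2019) requires distant regions to be nearly independent. An orbit violates this requirement, and the violation produces the terms with $k\ne0$ in $\Sigma_T$.

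The closest earlier work is that of Krebs (2021). He proves laws of large numbers and concentration inequalities for point clouds drawn from time series, and finds the same limit as for independent samples. He assumes bounded conditional densities, which excludes deterministic dynamics. Thomas (2024) proves a central limit theorem for the sublevel set persistence of a scalar time series, a construction that uses the time order.

In dynamics, Pène and Saussol (2020) prove Poisson limits for the visits of an orbit to a small set, and Denker and Keller (1986) prove asymptotic normality of pair counts at a fixed distance. Estimating an entropy from close pairs goes back to Grassberger and Procaccia (1983), who follow each pair forward in time. Krishnamoorthy and Thompson (2026) and Iglesias Tinoco and Erdélyi (2026) propose indicators of chaos based on persistence. We know of no earlier central limit theorem for the Vietoris–Rips persistence of a deterministic orbit at the scale of its spacing, and no earlier consistent estimator of entropy from its PD.

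Several of our tools are borrowed. The use of martingales and add-one costs follows Penrose and Yukich (2001). Definition 1 is modeled on the covariance identities for Poisson functionals (Last and Penrose, 2017). Comparing free and wired boundary conditions and differentiating in the intensity are ideas from percolation theory. Related localization estimates appear in Aizenman et al. (1987) and Chatterjee and Sen (2017).

## 3 Background on Persistence Images and Anosov Maps

Fix a coefficient field and a maximal degree $\bar q$. For a finite cloud $X$, possibly with repeated points, let $\mathrm{PD}_q(X)$ be the multiset of finite bars $(b,d)$ of its Vietoris–Rips filtration in degree $q$. A simplex enters at its diameter.

A *test function* is a family $h=(h_0,\dots,h_{\bar q})$ of $C^2$ functions on $\{0\le b\le d\}$ with
$$\|h\|=\max_{q,\ |\alpha|\le2}\ \sup_{b,d}\ e^{d}\,|\partial^\alpha h_q(b,d)|<\infty .$$
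For $q\geq1$ we require $h_q$ to vanish on the diagonal. All births in degree $0$ are zero, so we require $h_0$ to depend only on $d$ and to vanish at $d=0$. Set
$$F_h(X)=\sum_q\ \sum_{(b,d)\in \mathrm{PD}_q(X)}h_q(b,d).$$
By bottleneck stability (Cohen-Steiner et al., 2007), moving each of $n$ points by at most $\delta$ changes $F_h$ by $O(\|h\|\,n^{\bar q+1}\delta)$.

A PI with weighting function $f$ assigns to a pixel $p$ the value $F_h$, where $h_q(b,d)=f(b,d-b)\iint_p g_{(b,d-b)}$ and $g_u$ is a Gaussian density centered at $u$. This is a test function if $f$ is $C^2$, vanishes on the horizontal axis, and grows at most polynomially together with its derivatives. The linear weight is an example. In degree $0$, following Adams et al., the image is one-dimensional.

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$ with its flat metric and area $\mu$. By an *Anosov map* we mean a $C^2$ Anosov diffeomorphism of $\mathbb T$ that preserves $\mu$. Its Lyapunov exponents are $\pm\lambda(T)$, and $\lambda(T)$ equals its Kolmogorov–Sinai entropy by Pesin's formula. We write $B(x,\varepsilon)$ for a closed disc.

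**Lemma 1.** *For every Anosov map $T$ there is $K\ge2$, bounding the first two derivatives of $T^{\pm1}$, such that the following hold with $\theta=1-1/K$.*

*(a) $\|DT^k(x)\|\ge\theta^{-|k|}/K$. For $v\ne0$ and $t>0$, at most $K$ integers $k$ satisfy $t\le|DT^k(x)v|\le2t$.*

*(b) $\mu\big(B(x,\varepsilon)\cap T^{-k}B(x',\varepsilon)\big)\le K\varepsilon^2(\theta^{|k|}+\varepsilon)$ for all $x,x',k,\varepsilon$.*

*(c) $\mu\{x:\operatorname{dist}(T^kx,x)\le\varepsilon\}\le K\varepsilon^2$ for all $k\neq0$.*

*(d) There is a finite partition whose itinerary process $(\omega_i)$ has three properties. Cylinders defined by $\omega_{-n},\dots,\omega_n$ have diameter at most $K\theta^n$. The joint law of $(\omega_i)_{i\le0}$ and $(\omega_i)_{i\ge n}$ is within $K\theta^n$ of the product law in total variation. The law of $\omega_0$ given its whole past is within $K\theta^n$ of its law given the preceding $n$ symbols.*

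The proof is in Appendix A. Let $\mathcal A_K$ be the class of Anosov maps satisfying the lemma with a given $K$. These classes increase with $K$. Constants $C,c>0$ depend only on $K$ and $\bar q$ unless stated otherwise.

Let $\mathbb T_N$ be $\mathbb T$ dilated by $\sqrt N$. For $x$ uniform on $\mathbb T$, our data is the cloud
$$X_N=\{x_0,\dots,x_{N-1}\}\subset\mathbb T_N,\qquad x_i=\sqrt N\,T^ix .$$
We compare it with the cloud $U_N$ of $N$ independent uniform points in $\mathbb T_N$.

## 4 The Limiting Covariance

Inserting one point can affect bars that come from distant parts of a cloud. We first show that its effect on $F_h$ is nevertheless nearly local. In the proofs of §§4–5 we assume $\|h\|\le1$.

For $\tau=(q,a,t)$ with $a\in[0,1]\cup\{-1\}$ and $t>0$, let $\partial_\tau(X)$ be the following part of the boundary matrix. Its columns are the $(q+1)$-simplices of diameter at most $t$, and its rows are the $q$-simplices of diameter greater than $at$. By the pairing lemma (Cohen-Steiner et al., 2006), its rank $R_\tau(X)$ counts the persistence pairs with $b>at$ and $d\le t$, including those of length zero. Since
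$$h_q(b,d)=-\int_d^\infty\Big(\partial_2h_q(0,t)+\int_0^1\mathbf 1_{\{b>at\}}\,t\,\partial_1\partial_2h_q(at,t)\,da\Big)dt,$$
we obtain
$$F_h=\int R_\tau\,d\nu(\tau),\qquad |\nu|\le C\nu_0 . \tag{1}$$
Here $\nu_0$ is the product of counting measure in $q$, Lebesgue measure on $[0,1]$ plus a unit atom at $-1$ in $a$, and $e^{-t/2}dt$.

For any functional $F$, write
$$D_zF(X)=F(X\cup\{z\})-F(X),\qquad D^\rho_zF(X)=D_zF\big(X\cap B(z,\rho)\big).$$
For a disc $U$, the *free* rank is $R^{\rm f}_U(X)=R_\tau(X\cap U)$. The *wired* rank $R^{\rm w}_U(X)$ is the rank of $\partial_\tau(X)$ after deleting the rows not contained in $U$. When $B(z,t)\subset U$, put
$$\gamma_\tau(z,X;U)=D_zR^{\rm f}_U(X)-D_zR^{\rm w}_U(X).$$
With $n_t=\#(X\cap B(z,t))$, define
$$\Gamma_\rho(z,X)=\int_{t\le\rho}\gamma_\tau\big(z,X;B(z,\rho)\big)\,d\nu_0,\qquad\Theta_\rho(z,X)=\int_{t>\rho}n_t^{\,q+1}\,d\nu_0 .$$
Note that $\Gamma_\rho(z,X)$ depends only on $X\cap B(z,2\rho)$.

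**Lemma 2.** *The quantity $\gamma_\tau(z,X;U)$ lies in $[0,n_t^{q+1}]$ and is nonincreasing in $U$. If $X$ is locally finite, $X'$ is finite, and $X\cap B(z,\rho)\subset X'\subset X$, then*
$$|D_zF_h(X')|\le C\,\Theta_0(z,X),\qquad|D_zF_h(X')-D_z^\rho F_h(X)|\le C\,(\Gamma_\rho+\Theta_\rho)(z,X).$$

*Proof.* Inserting $z$ creates at most $n_t^{q+1}$ columns, all contained in $B(z,t)$. The new rows vanish on the old columns. If $V_z$ is the span of the new columns and $V$ that of the old ones, the rank increases by $\dim V_z-\dim(V_z\cap V)$. This is nonincreasing in $V$.

Suppose $B(z,t)\subset U$ and $X\cap U\subset X'\subset X$. Then $V_z$ is the same for these three clouds. The wired increment is given by the same formula, with $V$ spanned by the old columns of $X$ together with the basis vectors of the deleted rows. Hence
$$D_zR^{\rm w}_U(X)\le D_zR_\tau(X')\le D_zR^{\rm f}_U(X).$$
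As $U$ grows, the free space $V$ grows and the wired space $V$ shrinks, so $\gamma_\tau$ is nonincreasing. Now integrate using (1), with the trivial bound $n_t^{q+1}$ when $t>\rho$. ∎

Let $P_u$ denote a Poisson process of intensity $u$ in the plane, and let $P=P_1$. The next lemma holds across all percolation thresholds because (1) averages over the scale $t$.

**Lemma 3.** *For $\rho\ge1$ we have $\|(\Gamma_\rho+\Theta_\rho)(0,P)\|_2\le C\rho^{-1/3}$. Consequently $D_0^\rho F_h(P)$ has an $L^2$ limit $\Delta_h(P)$, and $\|\Delta_h(P)-D_0^\rho F_h(P)\|_2\le C\rho^{-1/3}$.*

*Proof.* Fix $q,a$ and write $\gamma(u,t,\rho)=\mathbb E\,\gamma_\tau(0,P_u;B(0,\rho))$. Let $t\le\rho/2$, $U=B(0,\rho)$, and $\Psi=R_U^{\rm w}-R_U^{\rm f}$. Then $\Psi$ is nonnegative, and it is at most the number of columns with vertices both inside and outside $U$. Thus $\mathbb E\Psi(P_1)\le C\rho(1+t)^{2q+3}$.

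The Margulis–Russo formula (Last and Penrose, 2017, Chapter 19) gives
$$\frac d{du}\mathbb E\Psi(P_u)=\int_{|z|\le\rho+t}\mathbb E D_z\Psi(P_u)\,dz .$$
By Lemma 2 the integrand is nonpositive for $|z|\le\rho-t$. It is at most $-\gamma(u,t,2\rho)$ for $|z|\le\rho/2$, since then $B(z,t)\subset U\subset B(z,2\rho)$. On the remaining annulus it is at most $\mathbb En_t^{q+1}$. Integrating over $1\le u\le4$ and using $\Psi\ge0$ yields
$$\int_1^4\gamma(u,t,2\rho)\,du\le C(1+t)^{2q+3}/\rho .$$
By scaling, $\gamma(u,t,2\rho)=\gamma(1,\sqrt u\,t,2\sqrt u\,\rho)\ge\gamma(1,\sqrt u\,t,4\rho)$. Therefore
$$\int_t^{2t}\gamma(1,s,4\rho)\,ds\le Ct(1+t)^{2q+3}/\rho .$$
Multiply by $e^{-t/2}$ and sum over $t=\rho/2,\rho/4,\dots$. Scales above $\rho$ contribute $O(e^{-\rho/4})$, so $\mathbb E(\Gamma_{4\rho}+\Theta_{4\rho})\le C/\rho$.

Finally, $\Gamma_\rho+\Theta_\rho\le\Theta_0$, which has all moments, and $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$. This proves the first claim. The second follows from Lemma 2. ∎

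**Definition 1.** Let $|\det A|=1$ and $0\le u\le1$. Let $P_u,P',P''$ be independent Poisson processes of intensities $u,1-u,1-u$. Set
$$c_h(A,u)=\operatorname{Cov}\big(\Delta_h(P_u\cup P'),\ \Delta_h(AP_u\cup P'')\big),\qquad c_h(A)=\int_0^1c_h(A,u)\,du .$$

**Lemma 4.** *We have $|c_h(A,u)|\le C\|h\|^2\|A\|^{-1/8}$. The functions $u\mapsto c_h(A,u)$ are equicontinuous as $A$ varies.*

*Proof.* Replacing $\Delta_h$ by $D_0^\rho F_h$ costs $C\rho^{-1/3}$. The two variables then share only the points of $P_u$ in $B(0,\rho)\cap A^{-1}B(0,\rho)$, a set of area at most $4\rho^2/\|A\|$. Resampling these points in the second variable makes the two independent, and changes it with probability at most $8\rho^2/\|A\|$. Fourth moments are bounded, so their covariance is $O(\rho\|A\|^{-1/2})$. Take $\rho=\|A\|^{3/8}$.

For the second claim, changing $u$ by $\delta$ alters the two localized configurations with probability $O(\rho^2\delta)$ under the natural coupling. ∎

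Since $\Delta_h$ is invariant under orthogonal maps, $c_h(A)$ depends only on the singular values of $A$. Equivalently, it is a function of the squared Frobenius norm $\|A\|_F^2\in[2,\infty)$.

**Definition 2.** The *stretch spectrum* of $T$ is the measure on $[2,\infty)$ given by
$$G_T=\sum_{k\in\mathbb Z}\big(\text{law of }\|DT^k(x)\|_F^2\text{ under }\mu\big).$$
We set $\Sigma_T(h)=\sum_k\int c_h(DT^k(x))\,dx=\int c_h\,dG_T$.

By Lemmas 1(a) and 4, the series converges absolutely and $|\Sigma_T(h)|\le C\|h\|^2$. We write $\Sigma_T(h,h')$ for the associated symmetric bilinear form.

## 5 Limit Theorems for Persistence Images of Orbits

Throughout this section $N$ is large, and
$$m=\lceil\log^2N\rceil,\qquad\Lambda=m^{2\bar q+2},\qquad\ell=(m\Lambda)^3,\qquad L=\ell^4 .$$
A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. Our functionals of $O(N)$ points are bounded by a power of $N$, so events of negligible probability may be ignored.

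Call a cloud *sparse* if every unit disc contains at most $Cm^2$ of its points. For a sparse cloud and every $z$, we have $\Theta_0\le C\Lambda$ and $\Theta_L$ is negligible. In particular, inserting a point changes $F_h$ by at most $C\Lambda$.

### 5.1 Independent blocks and local Poisson behavior

Choose consecutive index intervals $I_1,\dots,I_J\subset[0,N)$ of length $\ell$, separated by gaps of length $3m$. Take $J$ maximal, so that the intervals and gaps omit only $O(\ell)$ indices.

**Lemma 5.** *There are independent random elements $\xi_1,\dots,\xi_J$ and points $y_i\in\mathbb T_N$, indexed by the intervals and gaps, with the following properties.*

*(a) For $i\in I_j$, the point $y_i$ is uniform and is a function of $\xi_j$. For $i$ between $I_j$ and $I_{j+1}$, it is a function of $(\xi_j,\xi_{j+1})$, and its law is negligibly far from uniform.*

*(b) The sequence can be coupled with the orbit so that, off an event of negligible probability, all distances between $y_i$ and $x_i$ are negligible and both clouds are sparse.*

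*Proof.* Given the itinerary of $x$, draw points $y_i^*$ independently, each uniformly from the dilated cylinder that contains $x_i$ and is defined by $\omega_{i-m},\dots,\omega_{i+m}$. Each $y_i^*$ is uniform and lies within $K\theta^m\sqrt N$ of $x_i$.

By Lemma 1(d), the $y_i^*$ with indices in one residue class modulo $3m$ are negligibly far from independent. A given disc of radius $2$ therefore contains $m$ of them with probability at most $(4\pi)^m/m!$ plus a negligible term. A union bound over the classes and over $O(N)$ discs gives sparsity.

Extend each $I_j$ by $m$ indices at both ends. By Lemma 1(d), the words on these extended intervals are negligibly far from independent. Comparing one symbol at a time, the whole string is also negligibly far from the $m$-step Markov chain with the same marginals of length $m+1$. For this chain, the stretches between the words are conditionally independent given the words, and each depends only on its two neighbors.

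Now draw the words independently with their true laws, and fill the stretches using these conditional laws. Draw the $y_i$ from the resulting cylinders, making arbitrary choices where a conditional law is undefined. Let $\xi_j$ consist of the $j$th word and the auxiliary randomness used in $I_j$ and the following gap. Then $(y_i)$ is negligibly far from $(y_i^*)$ in total variation, and the two laws agree on each $I_j$. ∎

It follows that $F_h(X_N)-F_h(\{y_i\})=O(\ell\Lambda)$ in $L^2$, so we may work with the $y_i$.

**Lemma 6.** *Let $Y=\{y_i:i\in I\}$ for an index interval $I$. Let $z_k=\sqrt N\,T^kx$, where $x$ is uniform and independent of $Y$, and let $z_\infty$ be a further independent uniform point. For a set $W$ determined by these points, let $\delta(W)$ be the total variation distance on $W$ between $Y$ and $P_{|I|/N}$, averaged over $x$ and $z_\infty$. For $1\le\rho\le2L$ and $k\in\mathbb Z\cup\{\infty\}$,*
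$$\delta\big(B(z_0,\rho)\big)\le C\ell\rho^4/N,\qquad\delta\big(B(z_0,\rho)\cup B(z_k,\rho)\big)\le C\big(\rho^2\theta^{|k|}+N^{-c}\big).$$

*Proof.* Each $y_i$ is independent of the family $(y_{i'})_{|i'-i|>2\ell}$. Apply the Chen–Stein bound for processes (Arratia et al., 1989, Theorem 2) to the indicators of the cells of successively finer partitions of $W$. It bounds the distance to the Poisson process with the same mean measure by $4(b_1+b_2)$, where
$$b_1=\sum_{|i-i'|\le2\ell}\mathbb P(y_i\in W)\,\mathbb P(y_{i'}\in W),\qquad b_2=\sum_{0<|i-i'|\le2\ell}\mathbb P(y_i,y_{i'}\in W).$$
Clearly $b_1\le C\ell\rho^4/N$. Put $\varepsilon=2\rho/\sqrt N$ and
$$p(j,k')=\int\mu\big(B(x,\varepsilon)\cap T^{-j}B(T^{k'}x,\varepsilon)\big)\,dx .$$
Up to a negligible term, the average of $b_2$ is at most $2N\sum p(j,k')$. The sum is over $0<|j|\le2\ell$ and $k'\in\{0,\pm k\}$, and only $k'=0$ occurs for a single disc.

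By Fubini's theorem and Lemma 1(c),
$$p(j,0)\le\pi\varepsilon^2\,\mu\{y:\operatorname{dist}(T^jy,y)\le2\varepsilon\}\le C\varepsilon^4 .$$
This proves the first bound. It also settles $k=\infty$, where the cross terms equal $(\pi\varepsilon^2)^2$.

For finite $k'=\pm k$ there are three cases.

- If $j=k'$, Lemma 1(b) gives $p\le K\varepsilon^2(\theta^{|k|}+\varepsilon)$.
- If $K^{|j|}>\varepsilon^{-1/2}$, Lemma 1(b) gives $p\le C\varepsilon^{2+c}$.
- Otherwise the intersection is empty unless $\operatorname{dist}(T^jx,T^{k'}x)\le2\sqrt\varepsilon$. Since $j\neq k'$, Lemma 1(c) gives $p\le C\varepsilon^3$.

As $N\varepsilon^2=4\rho^2$, and $\ell$ and $\rho$ are at most powers of $\log N$, the second bound follows. ∎

### 5.2 The central limit theorem

Fix $j$. Let $Y^-$ consist of the $y_i$ up to the end of $I_{j-1}$, and let $Y^+$ consist of those from the start of $I_{j+1}$. Then $Y^-$, $\xi_j$, and $Y^+$ are independent. Put
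$$Y_j=Y^-\cup Y^+,\qquad Y_j'=Y^-\cup\widetilde Y^+,\qquad u_j=\#Y^-/N,$$
where $\widetilde Y^+$ is an independent copy of $Y^+$.

Let $z$ be uniform and independent of $Y_j$. Since $\#Y_j=N-O(\ell)$, Lemma 6 shows that $Y_j$ is within $CN^{-c}$ of a unit Poisson process on $B(z,2L)$. The three quantities below depend only on that disc, are at most $C\Lambda$ for sparse clouds, and have bounded moments for $P$. Lemma 3 therefore gives, for $1\le\rho\le L$,
$$\|D_z^\rho F_h(Y_j)\|_4\le C,\quad\|(D_z^L-D_z^\rho)F_h(Y_j)\|_2\le C\rho^{-1/3},\quad\|\Gamma_L(z,Y_j)\|_2\le CL^{-1/3}. \tag{2}$$

For $i,i+k\in I_j$, define
$$\kappa(i,k)=\mathbb E\big[D^L_{y_i}F_h(Y_j)\;D^L_{y_{i+k}}F_h(Y'_j)\big].$$
Define $\kappa_\infty$ in the same way with two independent uniform points in place of $y_i,y_{i+k}$. Let $\alpha=\mathbb E\Delta_h(P)$.

**Lemma 7.** *(a) We have $|\kappa(i,k)-\alpha^2|\le C(\theta^{|k|/12}+L^{-1/3})$ and $|\kappa_\infty-\alpha^2|\le CL^{-1/3}$.*

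*(b) For fixed $k$, uniformly in $i$, $j$, and $T\in\mathcal A_K$,*
$$\kappa(i,k)-\alpha^2=\int c_h(DT^k(x),u_j)\,dx+o(1).$$

*Proof.* We may realize $(y_i,y_{i+k})$ at negligible distance from $(z_0,z_k)$, with all four points independent of $Y^-,Y^+,\widetilde Y^+$. By (2), replacing $L$ by $\rho$ in the definition of $\kappa$ costs $C\rho^{-1/3}$.

(a) The case $k=0$ follows from (2). Otherwise take $\rho=\min(L,\theta^{-|k|/4})$. By Lemma 1(c), the discs of radius $\rho+1$ about $z_0$ and $z_k$ are disjoint except with probability $C\rho^2/N$. Apply Lemma 6 on their union to each of the three independent clouds. Off an event of probability $\delta\le C(\theta^{|k|/2}+N^{-c})$, the two factors then agree with two independent copies of $D_0^\rho F_h(P)$. By the fourth moment bounds, the exceptional event contributes $O(\sqrt\delta)$. Lemma 3 finishes the estimate. For $\kappa_\infty$, take $k=\infty$ and $\rho=L$.

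(b) Fix $\rho$, and let $\rho'=K^{|k|}(\rho+2)$ and $A=DT^k(x)$. By Lemma 6, with probability $1-o(1)$ the clouds
$$Y^--z_0,\qquad Y^+-z_0,\qquad\widetilde Y^+-z_k$$
agree on $B(0,\rho')$ with processes $P_{u_j},P',P''$ as in Definition 1, independent of $x$.

It remains to describe $Y^-$ near $z_k$. Up to negligible displacements, $Y^-$ is an orbit segment. This segment differs from its image under $T^k$ in at most $2|k|$ uniformly distributed points, which miss our discs with probability $1-o(1)$. Hence the points of $Y^-$ in $B(z_k,\rho+1)$ are those images of its points in $B(z_0,\rho')$ that land there. The image of $z_0+v$ is $z_k+Av+O(N^{-1/2})$.

With probability $1-o(1)$, at most $\log N$ points are involved, and none lies within $N^{-1/4}$ of either circle of radius $\rho$. By stability, the two factors then differ by $o(1)$ from
$$D_0^\rho F_h(P_{u_j}\cup P')\quad\text{and}\quad D_0^\rho F_h(AP_{u_j}\cup P'').$$
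The fourth moment bounds allow us to pass to expectations. Let $N\to\infty$ and then $\rho\to\infty$. ∎

**Theorem 1.** *Let $T$ be an Anosov map and let $h^1,\dots,h^n$ be test functions, for instance the pixels of PIs in several degrees. Then the vector*
$$N^{-1/2}\big(F_{h^a}(X_N)-\mathbb EF_{h^a}(X_N)\big)_{a\le n}$$
*converges in law to a centered Gaussian vector with covariance $\Sigma_T(h^a,h^b)$. Its covariance matrix converges to the same limit. Both convergences are uniform over $T\in\mathcal A_K$, the first in the Prokhorov metric.*

*Proof.* By the Cramér–Wold device it suffices to treat one $h$. Let $F=F_h(\{y_i\})$ and $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$, and let $\mathbb E_j$ denote integration over $\xi_j$ alone. Then
$$F-\mathbb EF=\sum_j\mathbb E[F-\mathbb E_jF\mid\mathcal F_j].$$

*Step 1: localization.* Put $S_j=\sum_{i\in I_j}D^L_{y_i}F_h(Y_j)$. Build the full cloud from $Y_j$ by inserting the points of $I_j$ one at a time, followed by the at most $6m$ points of the adjacent gaps.

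By Lemma 1(c), the points of $I_j$ are pairwise more than $2L$ apart except with probability $C\ell^2L^2/N$. When they are, earlier insertions do not alter the cloud in $B(y_i,2L)$. Lemma 2, sparsity, and (2) give
$$F=F_h(Y_j)+S_j+e_j,\qquad\|e_j\|_2\le C(\ell L^{-1/3}+m\Lambda)\le C\ell^{1/3}.$$
The term $F_h(Y_j)$ does not depend on $\xi_j$. Set $\bar S_j=S_j-\mathbb E_jS_j$ and $M_j=\mathbb E[\bar S_j\mid\mathcal F_j]$. Both $M_j$ and $\mathbb E[e_j-\mathbb E_je_j\mid\mathcal F_j]$ are martingale differences, so
$$\Big\|F-\mathbb EF-\sum_jM_j\Big\|_2^2\le CJ\ell^{2/3}=o(N).$$

*Step 2: the variance.* Express the square of the conditional expectation using two independent copies of the future. Since the $y_i$ with $i\in I_j$ are uniform, this gives
$$\mathbb EM_j^2=\sum_{i,\,i+k\in I_j}\big(\kappa(i,k)-\kappa_\infty\big). \tag{3}$$
Because $\ell L^{-1/3}\to0$, Lemmas 4 and 7 show that, uniformly in $j$,
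$$\ell^{-1}\,\mathbb EM_j^2=\sum_k\int c_h(DT^k(x),u_j)\,dx+o(1).$$
Now $J\ell/N\to1$ and $u_j=j/J+o(1)$. By the equicontinuity in Lemma 4, $N^{-1}\sum_j\mathbb EM_j^2=\Sigma_T(h)+o(1)$.

*Step 3: concentration.* Replace one element $\xi_a$ by an independent copy $\xi_a'$, and mark the resulting quantities with a prime. At most $2\ell$ points move. Each old or new position is within distance $L$ of at most $Cm^2L^2$ points of a sparse cloud, and of a fraction $\pi L^2/N$ of the torus. Moreover, $\mathbb E_jS_j$ is $\ell$ times the average of $D_z^LF_h(Y_j)$ over $z$. Thus, off a negligible event,
$$\sum_j|\bar S_j-\bar S_j'|\le C\ell m^2L^2\Lambda\le CL^3 .$$

For $j<a$ we have $M_j'=M_j$. For $j\ge a$ we have $M_j-M_j'=\mathbb E[\bar S_j-\bar S_j'\mid\mathcal G_j]$, where $\mathcal G_j=\mathcal F_j\vee\sigma(\xi_a')$. The dual form of Doob's inequality states that $\|\sum_j\mathbb E[v_j\mid\mathcal G_j]\|_2\le2\|\sum_jv_j\|_2$ for $v_j\ge0$. Hence $\|\sum_j|M_j-M_j'|\|_2\le CL^3$.

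Also $|\bar S_j|\le C\ell\Lambda\le CL$ off a negligible event, and by Markov's inequality the same holds for $\max_j|M_j|$. The Efron–Stein inequality now gives
$$\operatorname{Var}\sum_jM_j^2\le CJL^8=o(N^2).$$

We have shown that $N^{-1/2}\max_j|M_j|\to0$ in $L^2$ and that $N^{-1}\sum_jM_j^2\to\Sigma_T(h)$ in probability. These are the hypotheses of the martingale central limit theorem (McLeish, 1974).

All error bounds depend on $T$ only through $K$. The argument therefore applies along any sequence of maps in $\mathcal A_K$ whose limiting covariance matrices converge. These matrices are bounded, so uniformity follows by passing to subsequences. ∎

### 5.3 The mean image

**Theorem 2.** *For every test function, $\mathbb EF_h(X_N)-\mathbb EF_h(U_N)=o(N)$. If $h$ vanishes for $d>1/2$, the difference is $O((\log N)^C)$. Both bounds are uniform over $\mathcal A_K$.*

*Proof.* Let $Y=\{y_i\}$. The cloud $U_N$ is also sparse off a negligible event, and it satisfies the first bound of Lemma 6. Hence, on a disc of radius $2L$ with uniform center, $Y$ and $U_N$ can be coupled to agree except with probability $C\ell L^4/N$.

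Cut $\mathbb T_N$ into equal squares of side between $L$ and $2L$, translated by an independent uniform vector. The rank $R_\tau$ differs from the sum of its values on the squares by at most the number of columns that are cut. Each column is cut with probability at most $2t/L$. By (1), replacing $F_h$ with its sum over the squares changes either mean by $O(N\Lambda/L)=o(N)$. Each square contributes at most $Cm^2L^2\Lambda$, so by the coupling the means of the two sums differ by $O((\log N)^C)$. This proves the first claim.

Now suppose $h$ vanishes for $d>1/2$. Then $F_h$ is additive over the components of the graph that joins points at distance at most $1/2$. Share the value of each component equally among its points. For a sparse cloud, each share is at most $C\Lambda$ in absolute value. If $\varphi(z)$ is the total share in $B(z,1)$, then $F_h=\pi^{-1}\int\varphi(z)\,dz$.

The value $\varphi(z)$ can be computed inside $B(z,L)$ unless a path leads from $B(z,1)$ to distance $L-1$ from $z$. This event depends only on $B(z,L)$. For a Poisson process, counting self-avoiding paths of $L$ steps bounds its probability by $\pi(\pi/4)^L$. So for $Y$ and $U_N$ it has probability $O(\ell L^4/N)$. By the coupling, the two means of $\varphi(z)$ at a uniform $z$ differ by $O((\log N)^C/N)$. Multiply by $N/\pi$. ∎

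**Remark 1.** Fix a grid, a Gaussian variance, and a weight supported in $d\le1/2$. Suppose each pixel is observed with an independent Gaussian error of standard deviation $\eta\sqrt N$, for some $\eta>0$. Subtract the mean image of $U_N$ and divide by $\sqrt N$. By Theorems 1 and 2 and Scheffé's lemma, the result converges in total variation to a nondegenerate centered Gaussian. Any two such laws overlap. So however small $\eta$ is, no classifier on this grid separates two Anosov maps with error tending to zero.

## 6 Application: Recovering the Dynamics

### 6.1 What the covariance determines

For $\psi\in C_c^2((0,\infty))$, regard $\psi_s(d)=e^s\psi(e^sd)$ as a test function in degree $0$. Constants may now depend on $\psi$. Define
$$\Pi_T(\psi,\chi)=\frac12\sum_k\int_{\mathbb T}\int_{\mathbb R^2}\psi(|v|)\,\chi(|DT^k(x)v|)\,dv\,dx .$$
The sum converges by Lemma 1(a). Changes of variables show that $\Pi_T$ is symmetric and that $\Pi_T(\psi_s,\chi_s)=\Pi_T(\psi,\chi)$. Thus $\Pi_T(\psi_s,\psi_{s+j})=\beta_j$ for $j\ge0$, where
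$$\beta_j=\frac{e^{-j}}2\iint\psi(|v|)\sum_k\psi\big(e^{-j}|DT^k(x)v|\big)\,dv\,dx,\qquad|\beta_j|\le Ce^{-j}. \tag{4}$$

**Lemma 8.** *For large $s_0$ and integers $s,s'\in[s_0,3s_0]$, we have $\Sigma_T(\psi_s,\psi_{s'})=\beta_{|s-s'|}+O(s_0e^{-s_0})$.*

*Proof.* Suppose $\psi$ is supported in $(0,a)$, and let $n$ be the number of points of $P$ within $ae^{-s}$ of the origin. If $n\le1$, then (1) gives $\Delta_{\psi_s}(P)=\sum_{v\in P}\psi_s(|v|)$. In general both sides are at most $Ce^sn$ in absolute value. Their difference therefore has $L^2$ norm $O(e^{-s})$, while the sum has variance $\int\psi(|v|)^2dv$.

The covariance of two such Poisson sums comes from their shared points. So for $h=\psi_s\pm\psi_{s'}$,
$$c_h(A,u)=u\int h(|v|)\,h(|Av|)\,dv+O(e^{-s_0}). \tag{5}$$
Use (5) for $A=DT^k(x)$ with $|k|\le C_0s_0$. For larger $|k|$, note that $\|h\|\le Ce^{9s_0}$. By Lemma 4 and the area bound in its proof, both $c_h(A,u)$ and the integral in (5) are $O(e^{18s_0}\theta^{|k|/8})$. These terms sum to $O(e^{-s_0})$ when $C_0$ is large. Integrate over $u$ and $x$, and polarize. ∎

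**Theorem 3.** *Two Anosov maps have the same form $\Sigma_T$ if and only if they have the same stretch spectrum. The spectrum is already determined by $\Sigma_T$ on test functions of degree $0$ supported in $(0,1/2)$. Moreover, if $\psi\ge0$ satisfies $\sum_{j\in\mathbb Z}\psi(e^jt)=1$ for all $t>0$, and $\bar\psi=\int_{\mathbb R^2}\psi(|v|)\,dv$, then*
$$\frac1{\lambda(T)}=\lim_{n\to\infty}\frac1{n\bar\psi}\sum_{j=0}^{n-1}e^j\beta_j . \tag{6}$$

*Proof.* By definition, $G_T$ determines $\Sigma_T$. Conversely, Lemma 8 gives $\Pi_T(\psi,\psi)=\lim_{s\to\infty}\Sigma_T(\psi_s)$, so the stated test functions determine $\Pi_T$.

Let $e$ be a uniformly random unit vector, and let $\mathfrak m$ be the sum over $k$ of the laws of $|DT^k(x)e|^2$. Then
$$\Pi_T(\psi,\chi)=\pi\iint\psi(t)\,\chi(t\sqrt y)\,t\,dt\,\mathfrak m(dy),$$
so $\Pi_T$ determines $\mathfrak m$.

Let $\|A\|_F^2=\zeta$. If $\zeta=2$, then $|Ae|=1$. If $\zeta>2$, then $|Ae|^2$ has the arcsine law between the two squared singular values, with density $(\pi\sqrt y)^{-1}(\zeta-y-1/y)_+^{-1/2}$. Here $t_+^{-1/2}$ means $0$ for $t\le0$. Hence $\mathfrak m$ determines $G_T(\{2\})=\mathfrak m(\{1\})$. For almost every $w>2$, it also determines
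$$g(w)=\int(\zeta-w)_+^{-1/2}\,dG_T(\zeta).$$
This is an Abel transform. Since $\int(w-a)_+^{-1/2}(\zeta-w)_+^{-1/2}dw=\pi\mathbf 1_{\{\zeta>a\}}$, we get for $2\le a<b$
$$\pi\,G_T((a,b])=\int_2^\infty\big[(w-a)_+^{-1/2}-(w-b)_+^{-1/2}\big]\,g(w)\,dw .$$
To justify Fubini's theorem here, note that with absolute values the inner integral over $w$ is $O(\zeta^{-1/2})$, and that $\int\zeta^{-1/2}dG_T<\infty$ by Lemma 1(a). Thus $G_T$ is determined.

For (6), let $\chi_n(t)=\sum_{j=0}^{n-1}\psi(e^{-j}t)$. This function takes values in $[0,1]$, equals $1$ on $[C,e^n/C]$, and vanishes outside $[1/C,Ce^n]$. For almost every $(x,v)$, we have $\log|DT^k(x)v|=\lambda|k|+o(|k|)$ as $k\to\pm\infty$. Therefore
$$\frac1n\sum_k\chi_n(|DT^k(x)v|)\to\frac2\lambda .$$
The left side is bounded by Lemma 1(a), so (6) follows from (4) and dominated convergence. ∎

### 6.2 One orbit and one image

Estimating a covariance normally requires many samples. By (4), however, widely separated scales of a single PD are nearly uncorrelated, and they can serve as repeated trials.

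Fix a $C^2$ weight $f$ on $[0,\infty)$ that is positive on $(0,1/2)$ and zero elsewhere. We use the degree $0$ PI with this weight and with equal pixels covering $[0,1/2]$.

**Theorem 4.** *(a) There are resolutions, Gaussian variances, and functions $\hat\lambda_N$ of the pixel values, none depending on $T$, such that for every Anosov map*
$$\hat\lambda_N(\text{PI of }X_N)\to\lambda(T)\quad\text{in probability.}$$

*(b) Given finitely many Anosov maps with distinct stretch spectra, there is a classifier that identifies the map from one PI of one orbit with probability tending to one.*

*In both parts the resolution may be chosen to grow arbitrarily slowly.*

*Proof.* Let $g_\sigma$ be the centered Gaussian density of variance $\sigma^2$. The pixel $p$, with midpoint $t_p$, corresponds to $h_p=f\cdot(g_\sigma*\mathbf 1_p)$. For $\varphi\in C_c^2((0,1/2))$, the combination $\sum_p(\varphi/f)(t_p)\,h_p$ tends in norm to $f\cdot(g_\sigma*(\varphi/f))$ as the grid is refined. This in turn tends to $\varphi$ as $\sigma\to0$.

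Fix $\psi$. For a large integer $n$, which we call the *stage*, let $s_0=\lceil e^{3n}\rceil$. Choose a grid and a variance so that each $\psi_s$, for integers $s\in[s_0,3s_0]$, is within $e^{-s_0}$ in norm of a combination $\tilde\psi_s$ of the $h_p$. Define
$$Z_s=\frac{F_{\tilde\psi_s}(X_N)-\mathbb EF_{\tilde\psi_s}(U_N)}{\sqrt N},\qquad\hat\beta_j=\frac1{s_0}\sum_{s=s_0}^{2s_0-1}Z_sZ_{s+j}\quad(0\le j<n).$$
Each $\hat\beta_j$ is a quadratic polynomial in the pixel values, with coefficients that do not involve $T$.

Keep $n$ fixed and let $N\to\infty$. By Theorems 1 and 2, $(Z_s)$ converges to a centered Gaussian vector. The seminorm $\Sigma_T^{1/2}$ is at most $C\|\cdot\|$, so by Lemma 8 the limiting covariances are $\beta_{|s-s'|}+O(s_0e^{-s_0})$. For this Gaussian vector, Wick's formula and (4) give $\|\hat\beta_j-\beta_j\|_2\le Cs_0^{-1/2}$. Hence, in the Gaussian limit,
$$\Big\|\sum_{j<n}e^j|\hat\beta_j-\beta_j|\Big\|_2\le Ce^{-n/2}. \tag{7}$$

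Theorems 1 and 2 are uniform on $\mathcal A_n$. So there is $N_n$ such that, for all $N\ge N_n$ and $T\in\mathcal A_n$, the law of $(e^j\hat\beta_j)_{j<n}$ is within $1/n$ of its limit, in the Prokhorov metric for the $\ell^1$ norm. Take the $N_n$ increasing, as fast as desired, and use stage $n$ when $N_n\le N<N_{n+1}$. A fixed $T$ belongs to $\mathcal A_n$ for all large $n$, and its constant in (7) does not depend on $n$. The sum in (7) therefore tends to zero in probability for the actual orbit.

For (a), take $\psi$ as in (6) and put
$$\hat\lambda_N=n\bar\psi\Big/\sum_{j<n}e^j\hat\beta_j .$$

For (b), the proof of Theorem 3 shows that the forms $\Pi_T$ of the given maps are distinct. The zero sets of finitely many nonzero quadratic forms cannot cover a real vector space. So there is one $\psi$ for which the numbers $\beta_0=\Pi_T(\psi,\psi)$ are all distinct. Select the map whose $\beta_0$ is nearest to $\hat\beta_0$. ∎

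### 6.3 Linked twist maps

A twist profile $g$ defines the area-preserving map
$$T(x,y)=\big(x',\ y+g(x')\big),\qquad x'=x+g(y)\pmod 1 .$$
Its derivative is $\begin{pmatrix}1&a\\ b&1+ab\end{pmatrix}$, where $a=g'(y)$ and $b=g'(x')$.

**Monotone twists.** Take $g(y)=y+\frac r{2\pi}\sin2\pi y$ with $0\le r<1$. The derivative has positive entries and determinant one, so the map is Anosov by the cone criterion. Each derivative also dominates the identity entrywise, so $\|DT^k\|_F$ increases with $k\ge1$. Negative $k$ give the same laws as positive $k$. The least point above $2$ in the support of $G_T$ is therefore attained at $k=\pm1$ and $a=b=1-r$. It equals
$$2+4(1-r)^2+(1-r)^4,$$
which determines $r$. By Theorem 4(b), any finite set of parameters can be classified consistently from one PI of one orbit, although typical orbits are equidistributed for every $r$.

**Parabolic twists.** The benchmark uses $g(y)=ry(1-y)$ on $[0,1]$ with $r>0$. We take its area-preserving form, in which the second shear uses the updated coordinate (Carrière et al., 2020). This map is not Anosov, and we do not treat its long orbits. Our method does apply, for every $r$, if the orbit is restarted periodically.

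**Theorem 5.** *Fix $n\ge2$. For $N$ divisible by $n$, let $X_N\subset\mathbb T_N$ be the union of $N/n$ orbits of length $n$ of the parabolic twist map, with independent uniform initial points. Then the Gaussian limit of Theorem 1 holds with variance*
$$\Sigma_r(h)=\sum_{|k|<n}\int_{\mathbb T}\int_0^{1-|k|/n}c_h(DT^k(x),u)\,du\,dx,$$
*and $\Sigma_r$ determines $r$.*

*Proof.* Constants may depend on $r$ and $n$. The map is a bi-Lipschitz homeomorphism. For $0<j<2n$, the iterate $T^j$ is polynomial on each of finitely many pieces, with first coordinate of degree at least two. The sublevel set estimate for nonconstant polynomials gives $\mu\{\operatorname{dist}(T^jx,x)\le\varepsilon\}\le C\varepsilon^c$. This replaces Lemma 1(c).

Take $y_i=x_i$, use no gaps, and round $\ell$ so that each $I_j$ is a union of whole orbits. The blocks are then independent, and sparsity follows by splitting the indices modulo $n$. In Lemma 6, use the orbits as dependency neighborhoods. Now $p(j,0)\le C\varepsilon^{2+c}$, so the error is $O(N^{-c})$ for one disc and for two independent discs. The same proof applies if the orbits are prolonged to a length below $2n$ and each point is marked by its time index. Hence (2), the bound on $\kappa_\infty$, and Steps 1 and 3 hold as before.

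In (3), a pair of points from different orbits contributes exactly zero. Only the lags $|k|<n$ within one orbit remain, so the decay in Lemma 7(a) is not needed. For such a lag, prolong each orbit in $Y^-$ by $|k|$ steps to include the $T^k$-preimages of its points. Near $z_0$ there are three kinds of points: points of $Y^-$ whose image is in $Y^-$, the other points of $Y^-$, and the added points. By the marked approximation, they are asymptotically independent Poisson processes of intensities
$$u_j(1-|k|/n),\qquad u_j|k|/n,\qquad u_j|k|/n .$$
The cloud $Y^-$ near $z_k$ is the image of the first and third kinds. Since $T^k$ is differentiable almost everywhere, the proof of Lemma 7(b) applies with shared intensity $u_j(1-|k|/n)$. Each block contains $\ell(1-|k|/n)$ pairs of lag $k$, so Step 2 gives the stated variance.

By (5), as $s\to\infty$,
$$\Sigma_r(\psi_s)\to\frac12\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)^2\iint\psi(|v|)\,\psi(|DT^k(x)v|)\,dv\,dx .$$
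As in Theorem 3, this determines a positively weighted sum of the laws of $|DT^k(x)e|$. The top of its support is $\max_{|k|<n}\operatorname{ess\,sup}\|DT^k\|$.

The entries of $DT$ are bounded in absolute value by those of $A_r=\begin{pmatrix}1&r\\ r&1+r^2\end{pmatrix}$. Also $DT^{n-1}\to A_r^{n-1}$ as $(x,y)\to(0,0)$ within the positive quadrant. So the top of the support is $\|A_r\|^{n-1}$, which is strictly increasing in $r$. ∎

## 7 Conclusion

For area-preserving Anosov maps, the hypothesis that persistence images reflect the dynamics holds in a precise form. To leading order the mean image cannot distinguish such a map from noise. The covariance records exactly its stretch spectrum, and a single image of growing resolution recovers its entropy. This information is already present in the short bars, and it is extracted by a quadratic function of the pixels.

The results are asymptotic, and we give no explicit schedule for the resolution in Theorem 4. The single-orbit theorems also rely on uniform hyperbolicity. Long orbits of the parabolic twist map, where regular and chaotic regions appear to coexist, remain outside their scope.

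## Appendix A: Proof of Lemma 1

Constants here depend on $T$, and $K$ is chosen large at the end. In (b) and (c) we may assume that $\varepsilon$ is small and, by invariance of $\mu$, that $k\ge0$.

We use the standard distortion estimates for $C^2$ Anosov maps (Bowen, 1975; Katok and Hasselblatt, 1995). Fix a narrow cone field about the unstable direction $E^u$ and a small $\eta>0$. The forward images of a segment tangent to the cones remain tangent to them, have bounded curvature, and expand exponentially. On a subsegment whose $k$th image has length at most $\eta$, the expansion factor of $T^k$ varies by a bounded ratio. That factor is comparable to $J_k^u(p)=\|DT^k|_{E^u(p)}\|$ for any $p$ whose orbit stays $\eta$-close up to time $k$.

**(a)** The first claim is uniform expansion. For the second, split $v$ into unstable and stable parts $v^u+v^s$. Then $|DT^kv|$ is comparable to $\max(|DT^kv^u|,|DT^kv^s|)$. Each of these two sequences is exponentially monotone up to a constant, so it visits $[t/C,Ct]$ a bounded number of times.

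**(b)** Enclose $B(x,\varepsilon)$ in a square foliated by segments of length $2\varepsilon$ parallel to $E^u(x)$. The $k$th image of such a segment has length at least $c\,\theta^{-k}\varepsilon$. Cut it into arcs of length between $\eta/2$ and $\eta$, or leave it whole if it is shorter. Each arc meets $B(x',\varepsilon)$ in length at most $C\varepsilon$. By bounded distortion, the fraction of the segment mapped into $B(x',\varepsilon)$ is at most
$$\frac{C\varepsilon}{\min(\eta,\ \theta^{-k}\varepsilon)}\le C(\theta^k+\varepsilon).$$
Integrate over the segments.

**(c)** By the Anosov closing lemma, if $\operatorname{dist}(T^kx,x)\le\varepsilon$, there is a point $p=T^kp$ with $\operatorname{dist}(T^ix,T^ip)\le C\varepsilon$ for $0\le i\le k$. Fix $p$, and consider two such points $x$ on a segment parallel to $E^u(p)$. A short arc tangent to the cones has length comparable to the distance between its ends. By induction, the first $k$ images of the segment joining the two points therefore have length $O(\varepsilon)$. The segment itself then has length at most $C\varepsilon/J_k^u(p)$. So the points $x$ associated with $p$ occupy area at most $C\varepsilon^2/J^u_k(p)$.

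For small $\eta$, expansivity implies that the sets $\{x:\operatorname{dist}(T^ix,T^ip)\le\eta\text{ for }0\le i\le k\}$ are disjoint for distinct fixed points $p$ of $T^k$. By the volume lemma (Bowen, 1975, Chapter 4), each has area at least $c/J_k^u(p)$. Hence $\sum_p1/J^u_k(p)\le C$, which proves (c).

**(d)** The map is topologically mixing. A Markov partition codes it by a mixing subshift of finite type, whose cylinders shrink exponentially. Under this coding, $\mu$ is the Gibbs measure of a Hölder potential (Bowen, 1975, Chapters 3–4). Such a measure is exponentially $\psi$-mixing, which gives the second property. The conditional probability of a symbol given all later symbols is the exponential of the normalized one-sided potential, which is Hölder (Bowen, 1975, Chapter 1). Applying this fact to $T^{-1}$ gives the third property. ∎
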